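# Quantized Federated Learning: Near-Optimal Convergence for Every Precision Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), the precision of the uplink changes across users and rounds. For smooth, strongly convex losses, Bouzinis, Diamantoulakis and Karagiannidis bounded the error after $T$ rounds under an arbitrary allocation of quantization bits. We improve their theorem with a new update rule that has the same per-round budget and needs no bound on the gradients. When the precision is bounded below, data heterogeneity enters only a term that decays at an accelerated linear rate, and the $1/T$ term is that of lossless training. The remaining cost of quantization is of order $\sqrt\kappa/T^2$, where $\kappa$ is the condition number, and we prove that this term is necessary. For $N$ users, the number of rounds improves on the best bound known to us by a factor of up to $\sqrt N$. For exact gradients and an arbitrary allocation, we give an explicit capacity that determines the optimal convergence exponent up to logarithmic factors. The lower bounds hold for equally weighted users, zero-respecting protocols and worst-case quantizers of the given precision.

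## I. Introduction

In FL, users train a common model by exchanging updates with a server. On a wireless uplink these updates are quantized, with a precision dictated by the channel and the energy of each device. Allocating radio resources therefore requires knowing how much progress a given pattern of precisions permits.

### A. Related Works and Motivation

Theorem 1 of [1] treats federated averaging with any number $B_n(t)$ of quantization bits for user $n$ in round $t$. It assumes bounded gradients. Its lossless part decays as $1/T$, with a constant that grows with the gradient bound and the heterogeneity. At a fixed number of bits, its quantization part also gives a guarantee of order $1/T$.

Faster methods are known when all messages have the same relative variance $\omega$. Compressing gradient differences removes the effect of heterogeneity [2], and this can be accelerated [3]. For exact gradients and independent quantizers, He, Huang and Yuan [4] obtained the optimal complexity

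$$\tilde\Theta\big((\omega+(1+\omega/\sqrt N)\sqrt\kappa)\ln(1/\epsilon)\big).$$

For gradient noise of variance $\sigma^2$ and strong convexity $\mu$, the best bound that we know is that of NEOLITHIC [5],

$$\tilde O\Big(\frac{\sigma^2}{\mu N\epsilon}+(1+\omega)\sqrt\kappa\,\ln\frac1\epsilon\Big),\tag{1}$$

which lacks the $\sqrt N$ gain of [4]. Iosub and Levy [6] keep $\omega$ out of the leading term for convex problems, using smooth sample losses and no acceleration. Tyurin et al. [7] found a mixed noise and compression term for users with a common objective, with a lower bound in the nonconvex case. Arbitrary outages are studied in [8], without quantization or acceleration.

Two questions remain. Can the gain of [4] be combined with the statistical term of (1)? What is the best rate when the precision varies across users and rounds, as in [1]?

### B. Contributions

- We give a multiscale scheme and a convergence bound for arbitrary precisions, weights and noise levels (Theorem 1).
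- For constant precision we obtain a three-term rate and a lower bound for each term (Theorem 2). The two gains can be combined, but only at the price of a mixed term.
- For exact gradients we determine the optimal exponent of every allocation, up to logarithmic factors (Theorem 3). The scheme needs no knowledge of future precisions.

Several ingredients are borrowed: difference compression [2], momentum towards anchor points [9], nested reference points [10], gradient extrapolation [11] and error feedback [12]. The lower bounds build on the chain arguments of [4], [7], [13], [14] and on Moser's logarithmic test function [15].

## II. System Model

### A. FL model

A server and $N$ users minimize $F=\sum_np_nF_n$ on $\mathbb R^d$, where $p_n>0$ and $\sum_np_n=1$. The minimizer is $w^*$, and the minimum values of $F$ and $F_n$ are $F^*$ and $F_n^*$. Training starts from $w(0)=0$, and $D$ is a number with

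$$F(0)-F^*+\Gamma\le D,\qquad \Gamma=F^*-\sum_np_nF_n^*.\tag{2}$$

Here $\Gamma$ is the heterogeneity measure used in [1].

As in [1], the downlink is free. In each round $t=0,\dots,T-1$, a user computes at most $\tau$ stochastic gradients and then uploads one quantized vector. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### B. Quantization model

The quantizer $Q_{n,t}$ has *precision* $r_n(t)\in(0,1]$ if

$$\mathbb E\,Q_{n,t}(v)=v,\qquad \mathbb E\|Q_{n,t}(v)\|^2\le\|v\|^2/r_n(t)\quad\text{for all }v.\tag{3}$$

Thus $r=1/(1+\omega)$. Precision zero means that nothing is sent. Different uses of the quantizers have independent randomness. The allocation $\{r_n(t)\}$ is an arbitrary deterministic array, which may be revealed round by round.

By [1, Lemma 1], the stochastic quantizer of that paper is unbiased with variance at most $d\|v\|^2/(4(2^B-1)^2)$. It therefore satisfies (3) with

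$$r_n(t)=\Big(1+\frac{d}{4(2^{B_n(t)}-1)^2}\Big)^{-1}.\tag{4}$$

Random sparsification also satisfies (3), so budgets below one bit per coordinate are included.

### C. Computation and communication model

Let $\mu$ be the strong convexity constant and put $f_n=F_n-\frac\mu2\|\cdot\|^2$. Choose $\theta\in(0,1)$ and integer scales $1=h_0<h_1<\dots<h_\ell=H$, with $\ell\ge1$, each dividing the next. Set

$$h_{\ell+1}=H,\qquad K=\ell+1,\qquad A_k=(1-\theta)^{-k},\qquad a_k=\theta A_k.$$

**Frames.** Rounds are grouped into consecutive frames $k=0,1,\dots$, whose boundaries do not depend on the training randomness. Frame $k$ has one query point $x_k$. In its first $b_k$ rounds, user $n$ averages $\tau b_k$ stochastic gradients of $f_n$ at $x_k$, obtaining $g_{n,k}$. The rounds of the frame from the $b_k$-th onwards are its *transmission rounds*. We set $g_{n,k}=0$ for $k<0$.

**Blocks.** For a multiple $s\ge0$ of $h_i$, block $(i,s)$ consists of frames $s,\dots,s+h_i-1$. Let $R_{n,i,s}$ be the sum of $r_n(t)$ over its transmission rounds. User $n$ is *weak* in the block if

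$$R_{n,i,s}<p_nh_ih_{i+1}.$$

A block with $i<\ell$ is *admissible* if its weak users have total weight at most $4/h_{i+1}^2$. A block with $i=\ell$ is admissible if no user is weak and $R_{n,\ell,s}\ge4K$ for all $n$.

The message sent in block $(i,s)$ is used in the server updates with indices in

$$U_{i,s}=\{s+h_i,\dots,s+2h_i-1\},\qquad\text{of total weight}\qquad\alpha_{i,s}=\sum_{k\in U_{i,s}}a_k.$$

For $i<\ell$, let $s^\uparrow$ be the multiple of $h_{i+1}$, possibly negative, for which $U_{i,s}\subseteq U_{i+1,s^\uparrow}$.

**Messages.** Define $\delta_{n,i,s}=g_{n,s}-g_{n,s^\uparrow}$ for $i<\ell$, and $\delta_{n,\ell,s}=g_{n,s}$. When $i=0$ and $s\ge1$, add $(1-\theta)(g_{n,s}-g_{n,s-1})$ to $\delta_{n,0,s}$. The message is

$$v_{n,i,s}=\delta_{n,i,s}+\sum_{s'}\frac{\alpha_{i-1,s'}}{\alpha_{i,s}}\,v_{n,i-1,s'}.\tag{5}$$

The sum, called the *carry*, runs over the blocks $(i-1,s')$ with $s-h_i\le s'<s$ in which user $n$ was weak. It is empty for $i=0$. Its coefficients sum to at most one, because $a_k$ is increasing. In this way, a message that lacked precision is sent again on the next slower scale.

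The quantizer input is $m_{n,i,s}=v_{n,i,s}$ for $i<\ell$. At the top level it is $m_{n,\ell,s}=v_{n,\ell,s}-\hat v_{n,\ell,s-H}$, with $\hat v_{n,\ell,-H}=0$.

In each transmission round, the server assigns to each user an independent uniform level $\iota_n(t)\in\{0,\dots,\ell\}$. The user quantizes its current input of that level. At the end of a block, the server sets $\hat v_{n,i,s}=0$ for weak users. For the others it sets

$$\hat v_{n,i,s}=\mathbf 1_{i=\ell}\,\hat v_{n,\ell,s-H}+\frac K{R_{n,i,s}}\sum_t r_n(t)\,\mathbf 1_{\iota_n(t)=i}\,Q_{n,t}(m_{n,i,s}),\tag{6}$$

where $t$ runs over the transmission rounds of the block.

**Server update.** Define weights $\pi_{jk}$, $0\le j<k$, starting from zero. For every block $(i,s)$ and every $k\in(s,s+3h_i]$, add $A_s/(9Kh_i)$ to $\pi_{sk}$. Each level then contributes at most $A_k/K$ to $\sum_{j\le k<l}\pi_{jl}$. We can therefore increase each $\pi_{k,k+1}$ until

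$$\sum_{j\le k<l}\pi_{jl}=A_k\qquad(k\ge0).\tag{7}$$

Put $\Pi_k=a_k+\sum_{j<k}\pi_{jk}$ and $x_0=z_0=0$. After frame $k-1$, the server computes

$$G_k=\sum_{(i,s):\,k\in U_{i,s}}\ \sum_np_n\hat v_{n,i,s},$$

$$z_k=\frac{\sum_{j<k}\pi_{jk}z_j-a_kG_k/\mu}{\Pi_k},\qquad x_k=\frac{\sum_{j<k}\pi_{jk}x_j+a_kz_k}{\Pi_k}.\tag{8}$$

If $S$ frames are completed in $T$ rounds, the output is $w(T)=A_S^{-1}\sum_{j\le S<k}\pi_{jk}x_j$. A block $(i,s)$ is *completed* if $s+h_i\le S$.

## III. Convergence Analysis

We begin with the accuracy of the decoder.

**Lemma 1.** For users that are not weak in block $(i,s)$, the errors $e_{n,i,s}=\hat v_{n,i,s}-v_{n,i,s}$ have mean zero given the history before frame $s$. They are orthogonal in $L^2$ for different users, and

$$\mathbb E\|e_{n,i,s}\|^2\le\frac K{R_{n,i,s}}\,\mathbb E\|m_{n,i,s}\|^2.$$

*Proof.* Dropping indices, (6) gives $e=\sum_t\frac{r(t)}R\big(K\mathbf 1_{\iota(t)=i}Q_t(m)-m\big)$. The input $m$ is fixed before the first of these transmissions. The summands are therefore martingale differences, conditionally independent across users. By (3), their second moments are at most $Kr(t)\,\mathbb E\|m\|^2/R^2$. ∎

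We use the assumptions of [1], except for the bound on the gradients.

**Assumption 1.** Each $F_n$ is $L$-smooth.

**Assumption 2.** Each $F_n$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3.** Stochastic gradients use independent samples and are unbiased. Those of user $n$ have variance at most $\sigma_n^2$.

**Theorem 1.** There are absolute constants $c_0,C>0$ with the following property. Under Assumptions 1–3, suppose that

$$\theta\le\min\Big\{\frac{c_0}{K^{3/2}\sqrt\kappa},\frac1{6H}\Big\},\qquad b_k\le b_{k+1},\qquad b_{k+H}\le2b_k,$$

and that all completed blocks are admissible. Then

$$\mathbb E F(w(T))-F^*\le3D(1-\theta)^S+\frac{CK^4\theta^2}{\mu\tau}\sum_{s=0}^{S-1}\frac{(1-\theta)^{S-s}}{b_s}\sum_np_n^2\sigma_n^2\,(1+\eta_{n,s}).\tag{9}$$

Here $\eta_{n,s}$ is a sum over the completed blocks $(i,s)$ that start at frame $s$. Such a block contributes $h_ih_{i+1}$ if user $n$ is weak in it, and $h_i^2/R_{n,i,s}$ otherwise.

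*Proof.* The proof is given in Appendix A. ∎

Admissibility does not restrict the allocation, since the server can keep a frame open until every block ending with it is admissible. Quantization affects (9) only through $S$ and through a multiple of the sampling noise. With exact gradients the second term vanishes, however heterogeneous the data are.

## IV. Convergence Time Minimization

### A. Problem Formulation

We now ask for the smallest error attainable in $T$ rounds. Following [4], [5], we compare with *zero-respecting* protocols, which obey two rules.

- A vector queried or quantized by a user is supported on coordinates that have appeared in its own stochastic gradients, or in vectors received by the server in earlier rounds.
- The output is supported on coordinates that have appeared in received vectors.

This class allows local steps and contains both the method of [1] and the scheme above.

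Let $N\ge2$, $\kappa\ge2$, $p_n=1/N$ and $\sigma_n=\sigma$. Define $\mathrm{Err}(T)$ as the infimum, over these protocols, of the worst-case value of $\mathbb EF(w(T))-F^*$. The worst case ranges over all dimensions, losses, gradient oracles and quantizers that satisfy Assumptions 1–3, (2) and (3).

A *bottleneck* is an interval $\mathcal W$ of rounds, together with a nonempty set $\mathcal A$ of users, such that

$$\sum_{n\in\mathcal A}\ \sum_{t\in\mathcal W,\ t<\max\mathcal W}r_n(t)\le1.$$

Its *cost* is $\min\{\sqrt{N/|\mathcal A|},\sqrt\kappa\}$. The *capacity* $\mathcal C$ of the allocation is the smallest total cost of a family of bottlenecks whose intervals partition the $T$ rounds. Using single rounds shows that $\mathcal C\le T$.

### B. Proposed Solution

Two scales suffice when the precision is bounded below.

**Theorem 2.** Let Assumptions 1–3 hold and let $r_n(t)\ge r>0$ for all $n,t$. Put

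$$\bar\sigma^2=\sum_np_n^2\sigma_n^2,\qquad M=\min\Big\{\kappa,\frac1{\max_np_n}\Big\},\qquad T_0=\sqrt\kappa\Big(1+\frac1{r\sqrt M}\Big).$$

With parameters independent of $T$, the scheme satisfies, for all $T\ge1$,

$$\mathbb EF(w(T))-F^*\le C\Big(De^{-cT/T_0}+\frac{\bar\sigma^2}{\mu\tau T}+\frac{\sqrt\kappa\,\bar\sigma^2}{r\mu\tau T^2}\Big).\tag{10}$$

Conversely, in the setting of Section IV-A with $r_n(t)=r$,

$$\mathrm{Err}(T)\ge c\min\Big\{D,\ \frac DNe^{-CT/T_0}+\frac{\bar\sigma^2}{\mu\tau T}+\frac{\sqrt\kappa\,\bar\sigma^2}{r\mu\tau T^2}\Big\}.\tag{11}$$

*Proof.* Inequality (11) is proved in Appendix C. For (10) we may take $r_n(t)=r$. Use the scales $1$ and $H=\lceil\sqrt M\rceil+1\le3\sqrt M$, so that $K=2$. Let $\theta$ be a sufficiently small constant multiple of $1/\sqrt\kappa$, and set

$$\epsilon_k=D(1-\theta)^{k/2},\qquad\beta_k=\frac{\theta\bar\sigma^2}{\mu\tau\epsilon_k},\qquad b_k=\Big\lceil\frac8{r\sqrt M}+\beta_k+\sqrt{\beta_k/r}\Big\rceil.$$

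Then $b_k$ is nondecreasing and $b_{k+H}\le2b_k$.

Give frame $k$ exactly $2b_k-1$ rounds. Its transmission rounds have total precision $rb_k\ge8/\sqrt M\ge\max\{p_nH,8/H\}$. Hence no user is ever weak, and every block is admissible.

Moreover, $\eta_{n,s}\le1/(rb_s)$, plus $H/(rb_s)$ when a completed top block starts at $s$. Spreading the latter over the $H$ frames of that block costs a constant factor. The second term of (9) is therefore at most

$$\frac{C\theta^2\bar\sigma^2}{\mu\tau}\sum_{k<S}(1-\theta)^{S-k}\Big(\frac1{b_k}+\frac1{rb_k^2}\Big)\le C\theta\sum_{k<S}(1-\theta)^{S-k}\epsilon_k\le C\epsilon_S.$$

The first term of (9) is at most $3\epsilon_S$.

Since frame $S$ is not completed, summing geometric series gives

$$T\le2\sum_{k\le S}b_k\le C\Big(\frac{(S+1)T_0}{\sqrt\kappa}+\frac{\bar\sigma^2}{\mu\tau\epsilon_S}+\sqrt{\frac{\sqrt\kappa\,\bar\sigma^2}{r\mu\tau\epsilon_S}}\Big).$$

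One of the three terms in parentheses is at least $cT$. In each case $\epsilon_S$ is bounded by the corresponding term of (10). ∎

Dyadic scales handle every allocation.

**Theorem 3.** In the setting of Section IV-A with $\sigma=0$, every allocation satisfies

$$\frac D{16}\exp\Big(-\frac{C\,\mathcal C\,\ln N\,\ln\kappa}{\sqrt\kappa}\Big)\le\mathrm{Err}(T)\le6D\exp\Big(-\frac{c\,\mathcal C}{\sqrt\kappa\,(\ln N)^{5/2}}\Big).\tag{12}$$

The upper bound is attained without knowledge of $T$ or of future precisions.

*Proof.* The lower bound is proved in Appendix C. For the upper bound take $h_i=2^i$ and $b_k=1$. Let $H$ be the least power of two with $H\ge\sqrt{\min\{N,\kappa\}}$, and let $\theta=\min\{c_0,1/12\}K^{-3/2}\kappa^{-1/2}$. Close each frame after the first of its rounds at which all blocks ending with it are admissible.

Theorem 1 bounds the error by $6De^{-\theta(S+1)}$. Since $K\le C\ln N$, it suffices to prove that $\mathcal C\le5K(S+1)$.

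Start from the frame containing round $T-1$, truncated at that round, and work backwards. If the current frame has one round, that round and the set of all users form a bottleneck of cost one. We then move to the previous frame.

Otherwise, some block $(i,s)$ ending with this frame was still inadmissible before its last round. Count only the precision before that round.

- If $i<\ell$, more than $N/h_i^2$ users each have precision below $2h_i^2/N$. Let $\mathcal A$ consist of $\lceil N/h_i^2\rceil$ of them. As $h_i^2\le N$, their total precision is below $4$.
- If $i=\ell$, some user has precision below $\max\{H^2/N,4K\}=4K$. Let $\mathcal A$ consist of that user.

In both cases the cost associated with $\mathcal A$ is at most $h_i$. Cut the rounds of the block whenever the precision accumulated by $\mathcal A$ since the last cut exceeds one. This gives at most $5K$ bottlenecks. Continue with frame $s-1$. The total cost is at most $5K$ per frame, and at most $S+1$ frames are involved. ∎

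## V. Performance Evaluation

### A. Comparison with earlier bounds

By (4), every allocation in [1] has precision at least $(1+d/4)^{-1}$. Thus (10) applies even if the bits are chosen adaptively. The $1/T$ coefficient in [1, Theorem 1] includes

$$\frac{2L}{\mu^2}\Big(\tau^2\sum_n\sigma_n^2+\tau G^2+2L\tau^2\Gamma\Big),$$

where $G$ bounds the stochastic gradients, and a quantization term is added to it. In (10), the whole $1/T$ coefficient is $C\sum_np_n^2\sigma_n^2/(\mu\tau)$.

For equal weights put $V=\sigma^2/(\mu N\tau\epsilon)$. By Theorem 2, for $\epsilon\le cD/N^2$ the optimal number of rounds is

$$\Theta\Big(\Big(\sqrt\kappa+\frac{1+\sqrt{\kappa/N}}r\Big)\ln\frac D\epsilon+V+\sqrt{\frac{V\sqrt\kappa}r}\Big).\tag{13}$$

For $V=0$ this is the rate of [4]. For $\tau=1$, the last term is at most $V+\sqrt\kappa/r$, so (13) never exceeds (1) in order. It is smaller by a factor $\sqrt N$ when $\kappa\ge N$, $r\le N^{-1/2}$ and $V\le\sqrt\kappa/(rN)$. This is consistent with the lower bound of [5], which permits dependent quantizers.

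### B. The effect of varying the precision

Let $N=P^4$ for an integer $P\ge2$, and let $\kappa\ge N$. Suppose that every $P$-th round is lossless and all others have precision $P^{-3}$.

A bottleneck with $u+1$ rounds has $u<P$ and $|\mathcal A|uP^{-3}\le1$. Its cost is therefore at least $\max\{1,u\}$, which gives $\mathcal C\ge T/2$. The lossless rounds alone have capacity at most $T/P+1$. Constant precision $P^{-3}$ has capacity at most $T/P+\sqrt N$.

For large $T$, the combination thus attains the lossless exponent up to logarithms, although each part alone is slower by a factor of about $N^{1/4}$. The optimal exponent cannot be obtained by adding separate contributions of the rounds.

## VI. Conclusions

We replaced the convergence bound of [1] by an accelerated bound for arbitrary precisions, using a different update rule in which users keep state between rounds. The scheme is order-optimal at constant precision with noisy gradients. With exact gradients, its exponent is optimal up to logarithms for every allocation. The converses concern zero-respecting protocols and the whole class (3), so they do not exclude gains from the structure of a particular quantizer. Removing the logarithms in (12), and finding the optimal noise term for every allocation, remain open.

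## Appendix A: Proof of Theorem 1

Write $f=\sum_np_nf_n$, $\psi=\frac\mu2\|\cdot\|^2$ and $\bar g_{n,k}=\nabla f_n(x_k)$. For the analysis set $g_{n,S}=\bar g_{n,S}$. Let $\zeta_k=z_k-w^*$ for $k\le S$, and $\zeta_k=0$ for $k>S$. Since $\theta H\le1/6$,

$$A_{k+3H}\le2A_k.\tag{14}$$

With $s$ ranging over the nonnegative multiples of $h_i$, define

$$Z_i^2=\sum_s\sum_{s<k\le s+3h_i}a_k\mathbb E\|\zeta_k-\zeta_s\|^2,$$

$$X_{n,i}^2=\sum_s\sum_{s<k\le\min\{s+3h_i,S\}}a_k\mathbb E\|\bar g_{n,k}-\bar g_{n,s}\|^2,\qquad Y_{n,i}^2=X_{n,i}^2+\theta h_i\|\bar g_{n,0}\|^2.$$

Combine the levels as

$$Z^2=\sum_i\frac{Z_i^2}{h_i},\qquad X^2=\sum_{n,i}\frac{p_nX_{n,i}^2}{h_i},\qquad Y^2=\sum_{n,i}\frac{p_nY_{n,i}^2}{h_i}.$$

Smoothness and (2) give $\sum_np_n\|\bar g_{n,0}\|^2\le2LD$, so

$$Y^2\le X^2+2K\theta LD.\tag{15}$$

**Lemma 2.** With $\mathcal E=\sum_{k=1}^Sa_k\mathbb E\langle\nabla f(x_k)-G_k,\zeta_k\rangle$,

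$$A_S\big(\mathbb EF(w(T))-F^*\big)\le2D+\mathcal E-\frac{\mu Z^2+X^2/L}{36K\theta}.$$

*Proof.* Let $1\le k\le S$ and put $\Delta_{jk}=\frac1{2L}\sum_np_n\|\bar g_{n,k}-\bar g_{n,j}\|^2$. Each $f_n$ is convex and $L$-smooth, so

$$f(x_k)-f(x_j)\le\langle\nabla f(x_k),x_k-x_j\rangle-\Delta_{jk}.$$

Sum these inequalities with weights $\pi_{jk}$, and add $a_k$ times the convexity inequality between $x_k$ and $w^*$. Using (8) and the convexity of $\psi$, we obtain

$$\Pi_k(F(x_k)-F^*)\le\sum_{j<k}\pi_{jk}\big(F(x_j)-F^*-\Delta_{jk}\big)+a_k\big(\langle\nabla f(x_k),\zeta_k\rangle+\psi(z_k)-\psi(w^*)\big).$$

The point $z_k$ minimizes $a_k(\langle G_k,z\rangle+\psi(z))+\frac\mu2\sum_j\pi_{jk}\|z-z_j\|^2$, whose Hessian is $\mu\Pi_kI$. Comparing its values at $z_k$ and $w^*$ gives

$$a_k\big(\langle G_k,\zeta_k\rangle+\psi(z_k)-\psi(w^*)\big)=\frac\mu2\sum_{j<k}\pi_{jk}\big(\|\zeta_j\|^2-\|\zeta_k-\zeta_j\|^2\big)-\frac\mu2\Pi_k\|\zeta_k\|^2.$$

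Hence $\Phi_k=F(x_k)-F^*+\frac\mu2\|\zeta_k\|^2$ satisfies

$$\Pi_k\Phi_k\le\sum_{j<k}\pi_{jk}\Big(\Phi_j-\Delta_{jk}-\frac\mu2\|\zeta_k-\zeta_j\|^2\Big)+a_k\langle\nabla f(x_k)-G_k,\zeta_k\rangle.$$

By (7), $\Pi_k=\sum_{l>k}\pi_{kl}$ and $\sum_l\pi_{0l}=1$. On summing over $k\le S$, the $\Phi$ terms cancel, except for $\sum_{j\le S<k}\pi_{jk}\Phi_j$ on the left and $\Phi_0\le2D$ on the right.

For $j\le S<k$ we have $\|\zeta_j\|=\|\zeta_k-\zeta_j\|$. Jensen's inequality therefore yields

$$A_S\big(\mathbb EF(w(T))-F^*\big)\le2D+\mathcal E-\sum_{j<k\le S}\pi_{jk}\mathbb E\Delta_{jk}-\frac\mu2\sum_{j<k}\pi_{jk}\mathbb E\|\zeta_k-\zeta_j\|^2.$$

Finally, by (14), the contribution of block $(i,s)$ to $\pi_{sk}$ is at least $a_k/(18K\theta h_i)$. ∎

Each $v_{n,i,s}$ is a deterministic linear combination of the $g_{n,k}$. Let $\bar v_{n,i,s}$ be the same combination of the $\bar g_{n,k}$. Write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. From now on, sums over blocks run over completed blocks.

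**Lemma 3.** We have $\|v_{n,i,s}-\bar v_{n,i,s}\|_{L^2}\le CK\sigma_n/\sqrt{\tau b_s}$. Moreover, there are numbers $\rho_{n,i,s}\ge0$, equal to $\|\bar v_{n,i,s}\|_{L^2}$ when $i<\ell$, such that

$$\|m_{n,i,s}\|_{L^2}\le\rho_{n,i,s}+\frac{CK\sigma_n}{\sqrt{\tau b_s}},\qquad\sum_{n,i,s}\frac{p_n\alpha_{i,s}\,\rho_{n,i,s}^2}{h_{i+1}}\le CY^2.$$

*Proof.* The proof is given in Appendix B. ∎

**Lemma 4.** Let $\Sigma=\sum_{s<S}\frac{A_s}{\tau b_s}\sum_np_n^2\sigma_n^2(1+\eta_{n,s})$. Then

$$\mathcal E\le CZ\big(KY^2+K^3\theta\Sigma\big)^{1/2}.$$

*Proof.* Put $g_k=\sum_np_ng_{n,k}$. Since $\zeta_k$ is fixed before frame $k$, we may replace $\nabla f(x_k)$ by $g_k$ in $\mathcal E$. The $\delta$ terms of the messages used in update $k$ telescope over the levels to

$$u_k=g_{k-1}+\mathbf 1_{k\ge2}(1-\theta)(g_{k-1}-g_{k-2}).$$

Thus $G_k$ equals $u_k$, plus the decoding errors, plus the carries, minus the messages of weak users. We split $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$ accordingly, with the last two items in $\mathcal E_3$. Terms with $k>S$ may be added freely, since $\zeta_k=0$ there. We also use $\alpha_{i,s}\le2\theta h_iA_s$, which follows from (14).

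*Extrapolation.* Since $(1-\theta)a_k=a_{k-1}$, summation by parts gives

$$\mathcal E_1=\sum_{k=1}^Sa_k\mathbb E\langle g_k-u_k,\zeta_k\rangle=\sum_{k=1}^Sa_k\mathbb E\langle g_k-g_{k-1},\zeta_k-\zeta_{k+1}\rangle.$$

The sampling errors $g_{n,k}-\bar g_{n,k}$ are orthogonal for distinct pairs $(n,k)$. By Cauchy–Schwarz, $\mathcal E_1\le CZ(X^2+\theta\Sigma)^{1/2}$.

*Decoding errors.* By Lemma 1, in the terms of block $(i,s)$ we may replace $\zeta_k$ by $\zeta_k-\zeta_s$. As $U_{i,s}\subseteq(s,s+3h_i]$, Cauchy–Schwarz and Lemma 1 give

$$\mathcal E_2\le Z\Big(\sum_{i,s}h_i\alpha_{i,s}\sum_{n\text{ not weak}}\frac{Kp_n^2}{R_{n,i,s}}\mathbb E\|m_{n,i,s}\|^2\Big)^{1/2}.$$

For these users $h_ip_n/R_{n,i,s}\le1/h_{i+1}$. Lemma 3 then yields $\mathcal E_2\le CZ(KY^2+K^3\theta\Sigma)^{1/2}$.

*Weak users.* Let $W_{i,s}=\sum_{n\text{ weak}}p_nv_{n,i,s}$, which vanishes for $i=\ell$. Fix $i<\ell$ and a multiple $P\ge0$ of $h'=h_{i+1}$. The blocks $(i,s)$ with $P\le s<P+h'$, together with their carry, contribute

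$$\sum_s\sum_{k\in U_{i,s}}a_k\mathbb E\langle W_{i,s},\zeta_k\rangle-\sum_{k\in U_{i+1,P+h'}}a_k\mathbb E\langle O,\zeta_k\rangle,\qquad O=\sum_s\frac{\alpha_{i,s}W_{i,s}}{\alpha_{i+1,P+h'}}.$$

If the receiving block is not completed, all its update indices exceed $S$, so the formula remains valid.

By the definition of $O$, replacing $\zeta_k$ by $\zeta_k-\zeta_P$ leaves this expression unchanged. All indices $k$ lie in $(P,P+3h']$. Jensen's inequality gives $\alpha_{i+1,P+h'}\|O\|^2\le\sum_s\alpha_{i,s}\|W_{i,s}\|^2$. Hence

$$\mathcal E_3\le2Z\Big(\sum_{i<\ell,\,s}h_{i+1}\alpha_{i,s}\mathbb E\|W_{i,s}\|^2\Big)^{1/2}.$$

Admissibility, orthogonality of the sampling errors and Lemma 3 give

$$\mathbb E\|W_{i,s}\|^2\le\frac8{h_{i+1}^2}\sum_np_n\rho_{n,i,s}^2+\frac{CK^2}{\tau b_s}\sum_{n\text{ weak}}p_n^2\sigma_n^2.$$

Therefore $\mathcal E_3\le CZ(Y^2+K^2\theta\Sigma)^{1/2}$. ∎

By Lemma 4 and Young's inequality, there is an absolute constant $C_1$ with

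$$\mathcal E\le\frac{\mu Z^2}{36K\theta}+\frac{C_1K^2\theta}\mu Y^2+\frac{C_1K^4\theta^2}\mu\Sigma.$$

Take $c_0=(36C_1)^{-1/2}$. By (15), the middle term is at most $X^2/(36K\theta L)+D/18$. Substituting into Lemma 2 and dividing by $A_S$ proves Theorem 1. ∎

## Appendix B: Proof of Lemma 3

Fix a user and omit its index.

*Sampling noise.* Unroll (5). The message $v_{i,s}$ involves only frames in $[s-4H,s]$, and the absolute values of its coefficients sum to at most $4K$. These frames have $b_j\ge b_s/16$. This proves the first claim, and with it the bound on $m_{i,s}$ for $i<\ell$.

*Levels below the top.* For a sequence indexed by the completed blocks of level $i$, define the norm $[v]_i=(\sum_s\alpha_{i,s}\mathbb E\|v_s\|^2)^{1/2}$.

Suppose that $s^\uparrow\ge0$. Every $k\in(s,s+h_i]$ satisfies $k\le S$ and $s^\uparrow<k\le s^\uparrow+2h_{i+1}$. By (14) and the triangle inequality,

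$$\alpha_{i,s}\|\bar g_s-\bar g_{s^\uparrow}\|^2\le4\sum_{s<k\le s+h_i}a_k\big(\|\bar g_k-\bar g_s\|^2+\|\bar g_k-\bar g_{s^\uparrow}\|^2\big).\tag{16}$$

If $s^\uparrow<0$, write $\bar g_s=(\bar g_s-\bar g_0)+\bar g_0$ and use (16) with $0$ in place of $s^\uparrow$. The weights $\alpha_{i,s}$ of these blocks sum to at most $2\theta h_{i+1}$. The extrapolation term at level zero has norm at most $CX_0$.

Summing over $s$, the noiseless part of $\delta$ satisfies $[\bar\delta_i]_i\le C(Y_i+Y_{i+1})$. By Jensen's inequality, the noiseless carry into level $i$ has norm at most $[\bar v_{i-1}]_{i-1}$. Consequently,

$$[\bar v_i]_i\le C\sum_{j\le i+1}Y_j\qquad(i<\ell).\tag{17}$$

*The top level.* Put $\nu_s=v_{\ell,s}-v_{\ell,s-H}$, where quantities with a negative index are zero. Then $m_{\ell,s}=\nu_s-e_{\ell,s-H}$. Lemma 1 and admissibility give $\|e_{\ell,s}\|_{L^2}\le\frac12\|m_{\ell,s}\|_{L^2}$. Hence

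$$\|m_{\ell,s}\|_{L^2}\le\sum_{j\ge0}2^{-j}\|\nu_{s-jH}\|_{L^2}.$$

Since $b_{s-jH}\ge2^{-j}b_s$, the sampling errors contribute at most $CK\sigma/\sqrt{\tau b_s}$ to this sum. Define $\rho_{\ell,s}=\sum_{j\ge0}2^{-j}\|\bar\nu_{s-jH}\|_{L^2}$, where $\bar\nu$ is the noiseless part of $\nu$.

By (14), delaying a sequence by one top block multiplies its norm by at most $2^{1/6}$. Thus $[\rho_\ell]_\ell\le C[\bar\nu]_\ell$. Apply (16) with $s-H$ in place of $s^\uparrow$, treat $s=0$ as above, and bound the two carries by (17). This gives

$$[\rho_\ell]_\ell\le C\sum_{j\le\ell}Y_j.\tag{18}$$

*Summation over levels.* For $j\le i\le\ell$ we have $h_j/h_i\le2^{j-i}$. Young's convolution inequality therefore gives

$$\sum_{i\le\ell}\frac1{h_i}\Big(\sum_{j\le i}Y_j\Big)^2\le C\sum_j\frac{Y_j^2}{h_j}.$$

Combine this with (17) and (18), and average over the users with weights $p_n$. ∎

## Appendix C: Proof of the Lower Bounds

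Consider coordinates $0,\dots,J$. Link $j$ joins coordinates $j-1$ and $j$, and is *owned* by a nonempty set $\mathcal A_j$ of users. Put

$$q_j=\frac{|\mathcal A_j|}N,\qquad\lambda_j=\min\{q_j^{-1/2},\sqrt\kappa\},\qquad\Lambda=\sum_{j=1}^J\lambda_j,\qquad\chi=1+\max\Big\{0,\ln\frac1{\kappa\min_jq_j}\Big\}.$$

**Lemma 5.** There are losses satisfying Assumptions 1, 2 and (2) with the following properties.

1. Suppose that $w$ vanishes from coordinate $j\ge1$ onwards. Then $\nabla F_n(w)$ vanishes beyond coordinate $j$. Its $j$-th coordinate is zero unless $n\in\mathcal A_j$ and $w_{j-1}\ne0$, and its square is at most $2\mu\Lambda D/q_j^2$.
2. If $w_J=0$, then $F(w)-F^*\ge\frac D{16}e^{-34\chi\Lambda/\sqrt\kappa}$.

*Proof.* Set $\lambda_0=\lambda_{J+1}=\Lambda$, $\nu_i=\lambda_i+\lambda_{i+1}$ and $y_i=w_i/\sqrt{\nu_i}$. Then $\sum_i\nu_i=4\Lambda$. Choose $\beta>0$ with $D=8\mu\Lambda\beta^2$, and first consider

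$$F_n(w)=\frac\mu2\|w\|^2+\frac L8\sum_{j:\,n\in\mathcal A_j}\lambda_j(y_{j-1}-y_j)^2-4\mu\Lambda\beta y_0.$$

The middle term is at most $\frac L4\|w\|^2$, so Assumptions 1 and 2 hold for $\kappa\ge2$. Since $\nu_0\ge\Lambda$, we have $F_n^*\ge-D$, which gives (2).

Summing the stationarity equations of $F$ shows that its minimizer satisfies

$$\frac L4q_j\lambda_j(y_{j-1}-y_j)=\mu\sum_{i\ge j}\nu_iy_i,\qquad\sum_i\nu_iy_i=4\Lambda\beta.\tag{19}$$

By backward induction all $y_i$ have the sign of $y_J$. They are therefore positive and decreasing, and $y_0\ge\beta$.

Let $u_j=\ln(y_{j-1}/y_j)$ and $\phi(u)=e^u+e^{-u}-2$. Divide the $i$-th stationarity equation by $y_i$ and sum over $i$. This gives

$$\frac L4\sum_jq_j\lambda_j\phi(u_j)=4\mu\Lambda\Big(1-\frac\beta{y_0}\Big)\le4\mu\Lambda.$$

We also have

$$u_j\le\sqrt\kappa\,q_j\lambda_j\phi(u_j)+\chi\lambda_j/\sqrt\kappa.$$

For $\kappa q_j\ge1$, this follows from $\phi(u)\ge u^2$ and the AM–GM inequality. For $\kappa q_j<1$, it follows from $\ln(\kappa q_je^u)\le\kappa q_j(\phi(u)+2)-1$.

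Hence $\ln(y_0/y_J)\le17\chi\Lambda/\sqrt\kappa$. A point with $w_J=0$ has error at least $\frac\mu2\Lambda y_J^2$, where $y_J$ is taken at the minimizer. This proves property 2.

Finally, continue each link term affinely, as a function of $y_{j-1}-y_j$, beyond the two points where its slope has magnitude $4\mu\Lambda\beta/q_j$. By (19) the minimizer does not change. The link terms remain convex and nonnegative, with no larger curvature, so all the above conclusions persist. Property 1 now follows from the slope bound and $\nu_j\ge1$. ∎

Let $Q_{n,t}(v)$ equal $v/r_n(t)$ with probability $r_n(t)$, in which case the message is *delivered*, and zero otherwise. This satisfies (3).

The *frontier* is the largest index of a nonzero coordinate received by the server, taken to be $0$ initially. By property 1 and induction over the queries, a user can get beyond the frontier only through consecutive links that it owns. Thus the links crossed in one round have a common owner whose message is delivered in that round. Property 2 applies to the output whenever the frontier is below $J$.

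### A. Lower bound in Theorem 3

Take a family of bottlenecks of total cost $\mathcal C$. Shrink any set with more than $N/2$ users to $\lfloor N/2\rfloor$ users. Let $m=\lceil\log_2\kappa\rceil+3$.

For each bottleneck $(\mathcal W,\mathcal A)$, in chronological order, append a segment of $2m$ links owned alternately by $\mathcal A$ and its complement. Each $\lambda_j$ is at most $\sqrt3$ times the cost of its bottleneck. Hence $\Lambda\le4m\mathcal C$, while $\chi\le1+\ln N$.

Crossing the whole segment during $\mathcal W$ requires deliveries from $\mathcal A$ in $m$ different rounds. At least $m-1$ of them precede the last round of $\mathcal W$. The probability of that many deliveries is at most $1/(m-1)!\le1/(2\sqrt\kappa)$.

These delivery events are independent for different bottlenecks, and there are at most $\mathcal C$ of them. None occurs with probability at least $e^{-\mathcal C/\sqrt\kappa}$. In that case, by induction, the frontier is short of the end of each segment when its interval ends. Lemma 5 gives the lower bound in (12). ∎

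### B. Lower bound in Theorem 2

It suffices to obtain each term of (11) separately. Split the users into two groups, each of weight at least $1/3$.

*The exponential term.* Let $T+1$ links alternate between the two groups. At most one link is crossed per round, so $\mathrm{Err}(T)\ge cDe^{-CT/\sqrt\kappa}$.

If $\kappa\ge N$, let $2(\lfloor2rT\rfloor+1)$ links alternate between user 1 and the remaining users. With probability at least $1/2$, user 1 has at most $2rT$ deliveries. Here $\chi=1$, so Lemma 5 gives $\mathrm{Err}(T)\ge cDe^{-CrT\sqrt{N/\kappa}}$.

If $\kappa<N$ and $r\le1/2$, work in one dimension. Take $F_1(w)=\frac\mu2w^2-\sqrt{2\mu ND}\,w$, and $F_n(w)=\frac\mu2w^2$ for $n>1$. Until user 1 has a delivery, the output is zero and its error is $D/N$. Hence $\mathrm{Err}(T)\ge(D/N)e^{-2rT}$.

If $\kappa<N$ and $r>1/2$, then $T_0\le3\sqrt\kappa$ and the first bound suffices. In all cases $\mathrm{Err}(T)\ge c(D/N)e^{-CT/T_0}$.

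*The statistical term.* Let $\gamma=1/(2N\tau T)$ and $\beta^2=\min\{\gamma\sigma^2,2\mu D\}$. Give every user the loss $\frac\mu2w^2-\beta w$ and the oracle $\mu w-\beta\xi/\gamma$, where $\xi$ is a Bernoulli$(\gamma)$ coin. With probability at least $1/2$, all coins are zero and the output is zero. The expected error is therefore at least

$$\frac{\beta^2}{4\mu}\ge c\min\Big\{D,\frac{\sigma^2}{\mu N\tau T}\Big\}.$$

*The mixed term.* Let $J=\lceil\sqrt\kappa\rceil$ links alternate between the two groups. Then $\Lambda\le\sqrt3J$ and $\chi\le2$. Put

$$u=\frac{2T}J,\qquad\gamma=\min\Big\{1,\frac1{4N\tau ru^2}\Big\}.$$

Apply Lemma 5 with $D$ replaced by $D'$, where $D'=D$ if $\gamma=1$, and $D'=\min\{D,\gamma\sigma^2/(18\mu\Lambda)\}$ otherwise.

At a query whose last nonzero coordinate is $j-1<J$, the oracle multiplies coordinate $j$ of the gradient by $\xi/\gamma$, using a fresh Bernoulli$(\gamma)$ coin. Everything else is returned exactly. This oracle is unbiased, and its variance is at most $\sigma^2$ by property 1.

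Call link $j$ *quick* if it is crossed within $u$ rounds after the frontier reaches $j-1$. Its owners cannot have seen coordinate $j$ before that time, because they do not own the preceding link. A quick crossing therefore requires one user to obtain both a successful coin and a delivery in those rounds. The probability of this is at most $N(\tau u\gamma)(ur)\le1/4$.

Crossing all links in $T$ rounds requires at least $J/2$ quick links. By Markov's inequality, this has probability at most $1/2$. Lemma 5 now gives

$$\mathrm{Err}(T)\ge cD'\ge c\min\Big\{D,\frac{\sqrt\kappa\,\sigma^2}{r\mu N\tau T^2}\Big\}.$$

Since $\bar\sigma^2=\sigma^2/N$, this completes the proof of (11). ∎
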